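# Wide Networks with Analytic Homogeneous Gates Minimize the Risk in Vanishing Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study gradient flow for two-layer gated networks, the particle discretization of the co-dimension two representation of E, Ma and Wu. The gate is assumed to be analytic and homogeneous of degree one in its weights, outside a ball around the origin. The main example is ReLU, smoothed at a length proportional to the norm of its weights. We prove that, in the mean-field scaling with Gaussian initialization, the risk at every fixed positive time tends to its infimum as the width tends to infinity. This holds for every target, every input distribution with finite fourth moments, and every nonnegative convex loss with Lipschitz gradient. We use no noise, regularization, genericity or assumption that the dynamics converges. For the smoothed ReLU the infimum is the Bayes risk. A vanishing fraction of the neurons produces the fit, and the continuous gradient flow has no solution of finite action unless the initial model is already optimal. The result gives no rate in the width, and it does not cover unmodified ReLU or SiLU gates.

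## 1 Introduction

E, Ma and Wu [5] proposed to formulate machine learning at the continuous level and to regard neural networks as particle discretizations. On this view, wide networks train well because they follow a well-behaved continuous gradient flow. Two questions decide whether the view is correct for a given model. Does training reach the global minimum? Does it do so by approximating the continuous flow?

We answer both for a model assembled from two constructions in [5]: the co-dimension two representation and the smoothed particle method. The resulting network is

$$f(x)=\frac1m\sum_{j=1}^m a_j\,(v_j^Tx)\,\psi(x;w_j),$$

up to a cutoff near $w_j=0$. This is a gated linear unit layer [16]. We take the gate $\psi$ to be analytic and homogeneous of degree one in $w$, and we train all the weights.

The first answer is yes. Start from Gaussian weights, with a smooth convex loss and inputs with finite fourth moments. Then for every target,

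$$\lim_{m\to\infty}\mathcal R(f^m_t)=\inf\mathcal R\qquad\text{for every }t>0 .$$

Here $\mathcal R$ is a population or empirical risk, and the infimum is over networks of all widths (Theorem 4).

The second answer is no. The distribution of the weights does not move in the limit, and the continuous flow has no solution of finite action unless it starts at a minimizer (Theorem 3).

The closest earlier work falls into three groups.

1. **Mean-field limits** [4, 13, 15, 17]. Global convergence is known with noise and regularization [13]. For plain gradient flow and general data, the theorems in [4, 18] assume that the flow, or its velocity potential, converges. Petit, Poon and Peyré [14] recently treated GELU, SiLU, vector outputs and attention. They also assume convergence, and they require the gradient of a unit to grow at most linearly, which excludes our units.
2. **Special data or scalings.** No convergence assumption is needed for linearly independent inputs [3]. Gated units have been analyzed in the kernel regime [12].
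3. **Small initialization.** Units of degree greater than two blow up in finite time when the residual is frozen. This explains the escape from saddles in [8, 9, 10].

As in [4], our strategy is to show that a nonzero residual sends too much mass to infinity. The difficulty is that we know nothing about how the limiting residual depends on time. It is only bounded and measurable. It could vanish on a dense open set of times, or reverse sign whenever a neuron is about to blow up.

The main new step is a rigidity theorem (Theorem 2): no such behavior can keep the second moment of the neurons finite. Its proof borrows similarity variables from blow-up analysis [6], and rescaled curves and a length estimate from Yomdin [19]. The linear system in Lemma 2 is, for scalar outputs, the hyperbolic development used by Hambly and Lyons [7].

**Notations.** Inputs $x\in\mathbb R^d$, $d\ge2$, have last coordinate $1$, and outputs lie in $\mathbb R^q$. A neuron is $\theta=(z,w)$, with $z=(a,v)\in\mathbb R^q\times\mathbb R^d$ and $w\in\mathbb R^d$. We write $\mathbb D$ for the open unit disc in $\mathbb C$. All discs are centered on the real axis. The constant $C$ may change from line to line.

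## 2 Representations of functions

We consider $f_\rho(x)=\mathbb E_{\theta\sim\rho}\,\varphi(x;\theta)$, where

$$\varphi(x;\theta)=a\,(v^Tx)\,\chi(|w|)\,\psi(x;w).$$

The cutoff $\chi$ is smooth, vanishes near $0$, and equals $1$ on $[1,\infty)$. Its only purpose is to make the dynamics smooth at $w=0$. Let $\mathcal F$ be the linear span of the functions $\varphi(\cdot;\theta)$. This is the set of all networks of finite width.

**Assumption 1.** The gate $\psi(x;w)$ is measurable in $x$ and positively homogeneous of degree one in $w$. For some $\varepsilon_*>0$ it extends holomorphically in $w$ to the cone
$$\mathcal C=\{w\in\mathbb C^d:|\operatorname{Im}w|<\varepsilon_*|\operatorname{Re}w|\},$$
where it satisfies $|\psi(x;w)|\le C|x||w|$.

The smoothed particle method of [5] convolves ReLU with a Gaussian of fixed width $h$. If the width is $h|w|$ instead, we obtain

$$\psi(x;w)=\mathbb E_{\xi\sim\mathcal N(0,I)}\max\big((w+h|w|\xi)^Tx,\,0\big).\tag{1}$$

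This has the form $|w||x|\,s_h\big(w^Tx/(|w||x|)\big)$. Two other gates of this form are the scale-invariant versions of GELU and SiLU,

$$s_h(c)=c\,\Phi(c/h),\qquad s_h(c)=\frac{c}{1+e^{-c/h}},\tag{2}$$

where $\Phi$ is the normal distribution function. All three tend to ReLU as $h\to0$.

**Proposition 1.** *The gates (1) and (2) satisfy Assumption 1 for every $h>0$. If the input law $\mu$ has finite fourth moments, then $\mathcal F$ is dense in $L^2(\mu;\mathbb R^q)$. This holds for (1) with every $h$, and for (2) with all but countably many $h$.*

*Proof.* In each case $s_h$ is holomorphic near $[-1,1]$. Replacing $|w|$ by $(w^Tw)^{1/2}$ gives the extension to a narrow cone.

Choose $v$ so that $v^Tx=1$. Suppose all even Gegenbauer coefficients of $s_h$ are nonzero. By the Funk–Hecke formula, the closure of $\mathcal F$ then contains $|x|F(x/|x|)$ for every even continuous $F$. These functions are dense, because the points $x/|x|$ lie in an open hemisphere.

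The even coefficients of ReLU are nonzero [2]. The gate (1) is the spherical convolution of ReLU with a positive multiple of
$$c\mapsto\int_0^\infty s^de^{-(s^2-2sc+1)/(2h^2)}ds .$$
This kernel has positive Taylor coefficients, hence positive Gegenbauer coefficients. For (2), each even coefficient is analytic in $h>0$ and has a nonzero limit as $h\to0$. ∎

## 3 The optimization problem

Let $P$ be the law of an input and label pair $(x,y)$ in a Euclidean space, and put
$$\mathcal R(f)=\mathbb E\,\ell(f(x),y),\qquad \mathcal R^*=\inf_{\mathcal F}\mathcal R .$$
The law $P$ may be an empirical measure. When $\mathcal F$ is dense, $\mathcal R^*$ is the Bayes risk over square-integrable predictors.

**Assumption 2.** We have $\mathbb E|x|^4<\infty$ and $\mathbb E\,\ell(0,y)<\infty$. The function $\ell(\cdot,y)$ is nonnegative and convex, and its gradient is Lipschitz uniformly in $y$.

Both the square loss and the cross-entropy loss are allowed. The *residual* of $f$ is
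$$r=-\nabla\ell(f(x),y)\in H:=L^2(P;\mathbb R^q).$$
It satisfies $\|r\|^2\le C\mathcal R(f)$. For any $r\in H$ define the potential
$$V_r(\theta)=\langle r,\varphi(\cdot;\theta)\rangle .$$
By Assumption 1 and Cauchy's estimates, $\theta\mapsto\varphi(\cdot;\theta)\in H$ has a locally Lipschitz derivative, bounded by $C(1+|\theta|)^2$.

**Assumption 3.** The initial law $\rho_0$ has finite second moments, and has a density that is bounded below by a positive constant on each compact set.

## 4 Gradient flows

Let $r:[0,T]\to H$ be bounded and measurable, and let $X_t$ be the flow of

$$\dot\theta=\nabla V_{r(t)}(\theta).\tag{3}$$

Let $M(\theta)$ be the supremum of $|X_t(\theta)|^2$ over those $t\in[0,T]$ for which the solution exists. Thus $M=\infty$ if the solution blows up.

**Theorem 2 (Rigidity).** *Under Assumptions 1 and 2, if $M$ is locally integrable, then $V_{r(t)}\equiv0$ for almost every $t$.*

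We argue by contradiction in Sections 4.1–4.4. Throughout them, $M$ is locally integrable and $V_{r(t)}\not\equiv0$ on a set of times of positive measure.

The proof has three steps. We first find a curve of initial data that, after rescaling, is about to blow up at a time when $r$ is nearly constant. We next straighten the curve into a radial segment. Finally we follow the segment through infinitely many scales. A set of initial data of length about $1/s$ then reaches size $s$, which is incompatible with the integrability of $M$.

### 4.1 Rescaled curves

Removing the cutoff from $V_r$ gives

$$U_r(\theta)=a^TG_r(w)v,\qquad G_r(w)=\mathbb E[\psi(x;w)\,r\,x^T].$$

This function is homogeneous of degree three. It is holomorphic on $\Omega=\mathbb C^{q+d}\times\mathcal C$, and $|G_r(w)|\le C\|r\||w|$.

Along real solutions of $\dot\theta=\nabla U_{r(t)}(\theta)$, Euler's identity gives

$$\tfrac{d}{dt}|z|^2=4U_{r(t)},\qquad \tfrac d{dt}|w|^2=2U_{r(t)}.\tag{4}$$

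Hence $|w|^2-|z|^2/2$ is conserved. The region $\mathcal O=\{|w|^2>1+|z|^2/2\}$ is therefore invariant, and on it the cutoff plays no role.

If $\theta(t)$ solves this equation, then $b\,\theta(t_0+bs)$ solves it with the residual $r(t_0+bs)$. By Gronwall's inequality, real or complex solutions that stay in a compact subset of $\Omega$ depend continuously on the initial point and on $r\in L^1$.

**The frozen flow.** Fix $r^0\in H$ and write $U=U_{r^0}$. Let $S_s$ be the flow of $\nabla U$, and let $\tau(\theta)$ be its blow-up time. Let $W$ be the restriction of $U$ to the unit sphere, and $\nabla W$ its spherical gradient. The *level* of $\theta$ is $W(\theta/|\theta|)$.

For $c>0$, the set $\{W\ge c\}$ is compact and avoids $w=0$, so $W$ is analytic near it. We use two standard consequences of Łojasiewicz's inequality [11]: $W$ has finitely many critical values on this set, and every gradient trajectory in it converges to a critical point.

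At positive levels $|\theta|$ increases. Use its logarithmic increment $u$ as time. The direction then follows the gradient flow $\Pi_u$ of $\frac13\log W$, so the level never decreases. Moreover,

$$\tau(\theta)=\frac{\Theta(\theta/|\theta|)}{|\theta|},\qquad \Theta(\omega)=\int_0^\infty\frac{e^{-u}\,du}{3W(\Pi_u\omega)}.\tag{5}$$

The function $\Theta$ is positive and continuous on $\{W>0\}$.

If an orbit in $\{|w|^2>|z|^2/2\}$ never reaches a positive level, then it exists forever, by (4). Blow-up times are always lower semicontinuous. So on this region $\tau$ is continuous with values in $(0,\infty]$.

**Tangent curves.** A nonconstant affine map $l$ from a real interval into $\mathcal O$ is *admissible* if $M\circ l$ is integrable. Extend $r$ by zero outside $[0,T]$, and suppose $r^0\neq0$.

A holomorphic map $\gamma$ from an open disc into $\Omega$ is *tangent* if, on each smaller concentric disc, it is a uniform limit of holomorphic maps $\gamma_n$ such that

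$$\gamma_n(p)=b_nX_{t_n}(l_n(p))\ \text{ for real }p,\qquad r(t_n+b_n\,\cdot)\to r^0\ \text{ in }L^1_{\rm loc}(\mathbb R;H).\tag{6}$$

Here the $l_n$ are admissible and $b_n>0$. Since $r^0\ne0$, each window $|t-t_n|\le Kb_n$ eventually lies in $[0,T]$.

Tangency is preserved by:

- restriction and real affine reparametrization;
- multiplication by a positive constant;
- the frozen flow, as long as it keeps the curve in $\Omega$;
- locally uniform limits in $\Omega$.

The third property follows from continuous dependence, and the fourth from a diagonal argument.

We will twice need to pass from real to complex estimates.

**Lemma 1.** *For each $N$ there is $C_N$ such that, for bounded holomorphic $g$ on $\mathbb D$ and $0<\lambda\le1/2$,*
$$\sup_{|p|\le\lambda}|g|\le C_N\Big(\sup_{[-\lambda,\lambda]}|g|+\lambda^N\sup_{\mathbb D}|g|\Big).$$

*Proof.* On $|p|\le\lambda$, the function $g$ differs from its Taylor polynomial of degree $N-1$ by at most $2\lambda^N\sup_{\mathbb D}|g|$. On polynomials of that degree, the suprema over the disc and over its diameter are equivalent norms. ∎

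### 4.2 Existence of a tangent curve

Every point $(0,w)$ is stationary, whatever the residual. The linearization there is

$$\dot z=A_t(w)z,\qquad A_t(w)=\begin{pmatrix}0&G_{r(t)}(w)\\G_{r(t)}(w)^T&0\end{pmatrix}.$$

By our standing assumption, after decreasing $T$ we have $\int_0^TA_t(e)\,dt\ne0$ for some unit vector $e$. Let $Y(\Lambda)$ be the solution at time $T$ of $\dot Y=\Lambda A_t(e)Y$ with initial value $I$.

**Lemma 2.** *We have $\limsup_{\Lambda\to+\infty}\Lambda^{-1}\log\|Y(\Lambda)\|>0$.*

*Proof.* The function $Y$ is entire and of exponential type. It is unitary for imaginary $\Lambda$, because $A_t(e)$ is real and symmetric.

Suppose the claim fails, and fix $\epsilon>0$. Then $e^{-\epsilon\Lambda}Y(\Lambda)$ is bounded on the positive real axis and on the imaginary axis. The Phragmén–Lindelöf principle shows that it is bounded on the two right quadrants. A second application bounds its norm by $1$ on the right half-plane. Letting $\epsilon\to0$ gives $\|Y\|\le1$ there.

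The matrices $Y(-\Lambda)$ and $Y(\Lambda)$ are conjugate under $(a,v)\mapsto(-a,v)$. So $Y$ is bounded, hence constant. This contradicts $Y'(0)=\int_0^TA_t(e)\,dt\ne0$. ∎

**Lemma 3.** *For some $r^0\neq0$ there are a tangent curve $\gamma$ and a real point $p_*$ with the following properties. The frozen orbit of $\gamma(p_*)$ reaches a positive level, and $\tau\circ\gamma$ is not constant near $p_*$.*

*Proof.* **Choice of lines.** By Lemma 2 there are $c>0$, vectors $w_n$ and unit vectors $z_n$ such that $\Lambda_n:=|w_n|\to\infty$ and $w_n/\Lambda_n\to e$, and such that the linearized flow at $(0,w_n)$ expands $z_n$ by at least $e^{c\Lambda_n}$ at time $T$.

After decreasing $c$, the same holds in a neighborhood of each pair $(z_n,w_n)$. By Fubini's theorem we may therefore assume that $p\mapsto(p\Lambda_nz_n,w_n)$ is admissible on $|p|\le1/2$. Integrability near $p=0$ is automatic, because $(0,w_n)$ is stationary.

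**Choice of constants.** Let $C_0$ be a Lipschitz constant for all the fields $\nabla U_{r(t)}$ on a fixed complex ball around $(0,e)$. Put $c'=c/(2T)$ and fix $N\ge2C_0/c'$. Choose $L$ so large that $\lambda_*=e^{-c'L}$ satisfies
$$\sqrt{\lambda_*}\le\tfrac12,\qquad 4C_N\sqrt{\lambda_*}<1 .$$
Finally choose $\epsilon$ so small that $e^{C_0L}\epsilon$ and $L\epsilon$ are small.

**Following the line.** Fix $n$, write $\Lambda=\Lambda_n$, and divide $[0,T]$ into blocks of length $L/\Lambda$, discarding a final incomplete block. We define numbers $\nu_j>0$ so that

$$g_j(p)=\Lambda^{-1}X_{jL/\Lambda}(\nu_jp\Lambda z_n,w_n)-(0,w_n/\Lambda)$$

extends holomorphically to $\mathbb D$, with $|g_j|\le\epsilon$. Start with $\nu_0=\epsilon$.

Let $\tilde g_j$ be the result of advancing $g_j$ through one block. Then $\tilde g_j(0)=0$ and $|\tilde g_j|\le e^{C_0L}\epsilon$. Let $\lambda_j\le1$ be the largest radius on which $|\tilde g_j|\le\epsilon$, and put $\nu_{j+1}=\lambda_j\nu_j$. Schwarz's lemma gives $\lambda_j\ge e^{-C_0L}$.

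After the last block, Cauchy's estimate $|g_j'(0)|\le\epsilon$ and the expansion of $z_n$ give
$$\sum_j\log(1/\lambda_j)\ge c\Lambda-C_0L .$$
Call a block *active* if $\lambda_j\le\lambda_*$. Inactive blocks contribute at most $c\Lambda/2$ to this sum, and each active block contributes at most $C_0L$. Thus, for large $n$, the active blocks cover a set of times of measure at least $c/(3C_0)$.

**Passing to the limit.** It follows that some Lebesgue point $t^0\in(0,T)$ of $r$ lies in an active block for infinitely many $n$. Put $r^0=r(t^0)$. Along these blocks the rescaled residuals converge to $r^0$ in $L^1_{\rm loc}$.

By Montel's theorem, a subsequence of the corresponding maps $g_j$ converges locally uniformly to some $g$. Put
$$\gamma=(0,e)+g,\qquad \tilde g=S_L\gamma-(0,e).$$
Since the blocks are active,

$$\max_{|p|\le\lambda_*}|\tilde g|\ge\epsilon .\tag{7}$$

Suppose that no real point of $\gamma$ ever reaches a positive level. By (4), $|z|\le\epsilon$ along these orbits, so $|\dot w|\le C\epsilon^2$. Hence $|\tilde g|\le3\epsilon$ on $(-1,1)$. Lemma 1 gives
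$$\sup_{|p|\le\sqrt{\lambda_*}}|\tilde g|\le C_N\big(3+\lambda_*^{N/2}e^{C_0L}\big)\epsilon\le4C_N\epsilon .$$
Schwarz's lemma then gives $|\tilde g|\le4C_N\sqrt{\lambda_*}\,\epsilon<\epsilon$ on $|p|\le\lambda_*$. This contradicts (7).

So $r^0\ne0$, the curve $\gamma$ is tangent, and $\tau\circ\gamma$ is finite at some real point. The function $\tau\circ\gamma$ is continuous and equals $\infty$ at $0$. It therefore has a point $p_*$ where it is finite and not locally constant. ∎

We fix this $r^0$ from now on.

### 4.3 Straightening a tangent curve

Fix a small $\varepsilon_0>0$ such that $\alpha w\in\mathcal C$ whenever $w\ne0$ is real and $|\arg\alpha|\le10\varepsilon_0$. For a critical point $\omega$ of $W$ with $W(\omega)>0$, define the *ray*

$$\Gamma_\omega(p)=\frac{\omega}{3W(\omega)(1+p)},\qquad |p|<2\varepsilon_0 .$$

For real $p$, the point $\Gamma_\omega(p)$ blows up at time $1+p$.

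We use Yomdin's theorem [19]: under iteration of a $C^\infty$ map of a compact manifold, the exponential growth rate of the length of a $C^\infty$ curve is at most the topological entropy. For the time-one map of a gradient flow, every invariant measure is carried by fixed points. The entropy is then zero, by the variational principle.

**Lemma 4.** *Let $\gamma$ be tangent, let $p_*$ be real, and let $c\ge0$. Suppose that the frozen orbit of $\gamma(p_*)$ reaches a level greater than $c$, and that $\tau\circ\gamma$ is not constant near $p_*$. Then some ray $\Gamma_\omega$ with $W(\omega)>c$ is tangent.*

*Proof.* After restricting and flowing, we may assume that $\gamma$ has level at least $c_1>c$ on a compact real interval $I$, and that $\tau\circ\gamma$ is not constant on $I$.

**A good point.** Put $\omega_u(p)=\Pi_u(\gamma(p)/|\gamma(p)|)$. Extend $\frac13\log W$ from a neighborhood of $\{W\ge c_1\}$ to a smooth function on the sphere. Yomdin's theorem gives $\int_I|\partial_p\omega_u|\,dp\le Ce^{u/4}$. Therefore

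$$\Psi(p)=\int_0^\infty e^{-u/2}|\partial_p\omega_u(p)|\,du$$

is integrable on $I$. By (5), $\tau\circ\gamma$ is absolutely continuous.

Choose an interior point $p_0$ at which $\tau\circ\gamma$ has a derivative $\beta\ne0$ and the Hardy–Littlewood maximal function of $\Psi$ is finite. Over a unit interval of $u$, the quantity $|\partial_p\omega_u|$ changes by a bounded factor. Hence $|\partial_p\omega_u|\le Ce^{u/2}\Psi$, and so

$$|\omega_u(p)-\omega_u(p_0)|\le Ce^{u/2}|p-p_0| .\tag{8}$$

The trajectory $\omega_u(p_0)$ converges to a critical point $\omega$ with $W(\omega)\ge c_1$.

**Convergence on the real axis.** Put $\tau_0=\tau(\gamma(p_0))$ and

$$\gamma_b(p)=b\,S_{\tau_0-b}\,\gamma(p_0+bp/\beta).$$

As $b\to0$, we have $\tau(\gamma_b(p))\to1+p$ uniformly for real $|p|\le1/2$. By (5), $|\gamma_b(p)|$ stays between two positive constants. So the direction of $\gamma_b(p)$ is $\omega_u(p_0+bp/\beta)$ for some $u$ with $e^u$ comparable to $1/b$. By (8), this direction tends to $\omega$.

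Since $\Theta(\omega)=1/(3W(\omega))$, we conclude that $\gamma_b\to\Gamma_\omega$ uniformly on $[-2\varepsilon_0,2\varepsilon_0]$.

**Convergence on a disc.** We have $\gamma_{\lambda b}(p)=F(\gamma_b(\lambda p))$, where $F=\lambda S_{1-\lambda}$. The map $F$ is the flow of $\xi'=\nabla U(\xi)-\xi$ at time $\log(1/\lambda)$. It fixes $\xi_*=\Gamma_\omega(0)$, and $\|DF(\xi_*)\|\le\lambda^{-K}$ with $K$ independent of $\lambda$.

Choose the following in order.

1. Take $N>K$, and then $\lambda\le1/2$ with $4C_N\lambda^{N-K}\le1$.
2. Take $\epsilon_1$ so that, on the complex ball $B(\xi_*,2\epsilon_1)$, the flow defining $F$ stays in $\Omega$ and $F$ has Lipschitz constant $2\lambda^{-K}$.
3. Using real convergence, take $b_0$ and $\epsilon_2$ so that, for all $b\le b_0$, we have $|\gamma_b(0)-\xi_*|<\epsilon_1$ and $|\gamma_b-\gamma_b(0)|\le\epsilon_1/(2C_N)$ on $[-\epsilon_2,\epsilon_2]$.
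4. Decrease $\epsilon_2$ so that $\gamma_{b_0}$ is tangent on $|p|<\epsilon_2$ and satisfies $|\gamma_{b_0}-\gamma_{b_0}(0)|\le\epsilon_1$ there.

Suppose the properties in step 4 hold for some $b\le b_0$. Apply Lemma 1 to $F(\gamma_b(\epsilon_2p))-F(\gamma_b(0))$. On $|p|<\epsilon_2$ this gives
$$|\gamma_{\lambda b}-\gamma_{\lambda b}(0)|\le\epsilon_1/2+2C_N\lambda^{N-K}\epsilon_1\le\epsilon_1 .$$
So the properties hold for every $b=\lambda^jb_0$.

By Vitali's theorem, $\Gamma_\omega$ is tangent on $|p|<\epsilon_2$. The identity $\Gamma_\omega(p)=\lambda'S_{1-\lambda'}\Gamma_\omega(\lambda'p)$, with $\lambda'$ small, extends this to $|p|<2\varepsilon_0$. ∎

### 4.4 Following a ray through all scales

Lemmas 3 and 4 provide a tangent ray. There are finitely many critical values above its level. Let $c^*$ be the **largest** level of a tangent ray.

Near the real points of level at least $c^*/2$, use the coordinates

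$$\xi=\frac{\omega}{3W(\omega)\,\vartheta},\qquad \omega^T\omega=1 .$$

They extend holomorphically to $\omega$ near the real sphere and $\vartheta$ with small argument. In these coordinates the frozen flow is

$$\dot\omega=\frac{\nabla W}{3W\vartheta},\qquad \dot\vartheta=-1-\frac{\nabla W^T\nabla W}{3W^2}.\tag{9}$$

Multiplying $\xi$ by $\lambda$ divides $\vartheta$ by $\lambda$.

Let $D=\{|p|<\varepsilon_0\}$. Given small numbers $\kappa,\delta,\eta$, a *chart* is a holomorphic curve $(\omega(p),\vartheta(p))$ on $D$, real for real $p$, such that

$$|\omega(p)-\omega(0)|\le\delta,\qquad |\vartheta(p)-1-p|\le\delta,\qquad W(\omega(p))\ge c^*-\eta\ \text{ for real }p .$$

A chart is *quiet* if
$$\max_{|p|\le\varepsilon_0/2}|\nabla W(\omega(p))|<\kappa\delta .$$

**Lemma 5.** *There are $\lambda\le1/8$ and $\kappa,\delta,\eta,\eta'>0$ with the following properties.*

*(a) Every tangent chart is quiet.*

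*(b) Let $\gamma$ be a quiet chart. Let $\tilde X$ be the flow of $\nabla U_{\tilde r(s)}$, where $\int_0^1\|\tilde r-r^0\|\,ds\le\eta'$. Then there are real $p_1$ and $\lambda_1\ge\lambda/2$, with $p_1+\lambda_1D\subset D$, such that $p\mapsto\lambda\tilde X_{1-\lambda}\,\gamma(p_1+\lambda_1p)$ is a chart.*

*Proof.* We choose the constants in the order $\lambda,\kappa,\delta,\eta,\eta'$.

**The estimates for (b).** Cauchy's estimates on $|p|\le\varepsilon_0/2$ give
$$|\omega'|+|\vartheta'-1|+|\vartheta''|\le C\delta .$$
For small $\delta$ there is a real $p_1=O(\delta)$ with $\vartheta(p_1)=1$. Put $\lambda_1=\lambda/\vartheta'(p_1)$. For $p\in D$,

$$|\omega(p_1+\lambda_1p)-\omega(p_1)|\le C\lambda\delta,\qquad |\vartheta(p_1+\lambda_1p)-1-\lambda p|\le C\lambda^2\delta .$$

Apply the frozen flow to these points for time $1-\lambda$. Quietness, (9) and Gronwall's inequality show that $\omega$ changes by at most $C_\lambda\kappa\delta$. They also show that $\vartheta$ decreases by $1-\lambda$, up to an error $C_\lambda\kappa\delta$.

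After multiplying the curve by $\lambda$, the first two chart inequalities hold with $(C\lambda+C_\lambda\kappa)\delta$ in place of $\delta$. Choose $\lambda$, and then $\kappa$, so that this is at most $\delta/2$.

**Proof of (a).** Let $\gamma$ be a chart that is not quiet, and put $g=\delta^{-1}\nabla W\circ\omega$. Then $|g-g(0)|\le C$ on $D$, and $\max_{|p|\le\varepsilon_0/2}|g|\ge\kappa$.

We claim that $|g|\ge\kappa'$ on some real interval $I$ of length $\ell_0$, where $\kappa',\ell_0>0$ do not depend on $\delta$ or on the chart. This is immediate if $|g(0)|\ge2C$. Otherwise $g$ belongs to a normal family with no zero limit. By the identity theorem, $\max_{[-\varepsilon_0/2,\varepsilon_0/2]}|g|$ is bounded below on that family. Cauchy's estimate then gives the interval.

By (5), $\tau\circ\gamma=3W(\omega)\Theta(\omega)\vartheta$ for real $p$. Between the endpoints of $I$, the function $\vartheta$ changes by at least $\ell_0-2\delta$, while $\omega$ changes by at most $2\delta$. The function $W\Theta$ is uniformly continuous and bounded below on $\{W\ge c^*/2\}$. Fix $\delta$ small enough that $\tau\circ\gamma$ must take different values at these endpoints.

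The function $W(\Pi_1\omega)-W(\omega)$ is positive on the compact set $\{W\ge c^*/2,\ |\nabla W|\ge\kappa'\delta\}$. Choose $\eta\le c^*/2$ so that it is at least $2\eta$ there, and so that $[c^*-\eta,c^*)$ contains no critical value.

Every point of $\gamma(I)$ now reaches a level at least $c^*+\eta$. If $\gamma$ were tangent, Lemma 4 would give a tangent ray of level greater than $c^*$. This proves (a).

**Completion of (b).** The frozen flow never lowers the level. It raises levels in $[c^*-\eta,c^*-\eta/2]$ at a rate bounded below. Thus the frozen image also satisfies the third chart inequality with a uniform positive margin.

All the frozen trajectories involved stay in a fixed compact subset of $\Omega$. By continuous dependence, the three inequalities persist under the perturbed flow when $\eta'$ is small. ∎

*Proof of Theorem 2.* Take a tangent ray of level $c^*$, with approximants (6) converging uniformly on $D$.

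**Choice of blow-up times.** Choose $K_n\to\infty$ so slowly that
$$f_n(s)=\|r(t_n+b_ns)-r^0\|\,\mathbf 1_{|s|\le K_n}$$
tends to zero in $L^1$. By the weak Hardy–Littlewood inequality, there are points $s_n\to1$ at which the maximal function of $f_n$ tends to zero.

Replace $b_n$ by $s_nb_n$, which does not change the limit curve, and put $t_n^*=t_n+b_n$. For every fixed $K$,

$$\sup_{0<b\le b_n}\ \frac1b\int_{|t-t_n^*|\le Kb}\|r(t)-r^0\|\,dt\longrightarrow0 .\tag{10}$$

For large $n$, the approximant $\gamma_n$ is a chart. By (10), Lemma 5(b) applies at every scale $b=\lambda^jb_n$, as long as the current chart is quiet. We obtain successive charts

$$\gamma_{n,j}=\lambda^jb_n\,X_{t_n^*-\lambda^jb_n}\circ l_{n,j}.$$

Here $l_{n,j}$ parametrizes a subsegment of $l_n$ whose relative length is at least $(\lambda/2)^j$.

**The iteration must stop.** Suppose that for some large $n$ all these charts are quiet. On the $j$th subsegment we have $M\ge C^{-1}(\lambda^jb_n)^{-2}$. Hence

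$$\int M\circ l_n\ \ge\ C^{-1}b_n^{-2}(2\lambda)^{-j}\qquad\text{for all }j .$$

The right side tends to infinity with $j$. This contradicts admissibility.

**The iteration cannot stop.** For each large $n$ there is therefore a first index $j_n$ for which $\gamma_{n,j_n}$ is not quiet. By Montel's theorem, a subsequence of these charts converges locally uniformly to a chart that is not quiet. By (10), this limit is tangent. That contradicts Lemma 5(a). ∎

### 4.5 The continuous gradient flow has no solution

The conservative gradient flow of [5] for our representation is

$$\partial_t\rho_t+\nabla\cdot(\rho_t\nabla V_{r(t)})=0,\qquad r(t)=\text{the residual of }f_{\rho_t}.\tag{11}$$

By a *solution of finite action* on $[0,T]$ we mean a narrowly continuous distributional solution with three properties: $\varphi$ is $\rho_t$-integrable in $H$, the risk is bounded, and
$$\int_0^T\!\!\int|\nabla V_{r(t)}|^2d\rho_t\,dt<\infty .$$
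The last two properties follow from the usual energy dissipation inequality.

**Theorem 3.** *Under Assumptions 1–3, if (11) has a solution of finite action on some interval $[0,T]$ with $T>0$, then $\mathcal R(f_{\rho_0})=\mathcal R^*$.*

*Proof.* The velocity is locally bounded and locally Lipschitz in $\theta$, uniformly in time, and it is integrable against $\rho_t\,dt$. For such continuity equations, the characteristics exist on $[0,T]$ for $\rho_0$-almost every initial point, and $\rho_t=(X_t)_\#\rho_0$ [1, Proposition 8.1.8].

The inequality

$$M(\theta)\le2|\theta|^2+2T\int_0^T|\dot X_t(\theta)|^2dt\tag{12}$$

gives $\int M\,d\rho_0<\infty$. By Assumption 3, $M$ is locally integrable, so Theorem 2 shows that the velocity vanishes.

Thus $\rho_t=\rho_0$, and the residual of $f_{\rho_0}$ is orthogonal to $\mathcal F$. By convexity, $f_{\rho_0}$ is a minimizer. ∎

For centered Gaussian weights, $f_{\rho_0}=0$. So no such solution exists unless the zero function is optimal.

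## 5 The particle discretization

The particle method for (11) is gradient flow for a network of width $m$ in the mean-field scaling:

$$f^m_t=\frac1m\sum_{j=1}^m\varphi(\cdot;\theta_j(t)),\qquad \dot\theta_j=\nabla V_{r^m(t)}(\theta_j).\tag{13}$$

Here $r^m(t)$ is the residual of $f_t^m$. The dissipation identity

$$\frac d{dt}\mathcal R(f^m_t)=-\frac1m\sum_{j=1}^m|\dot\theta_j|^2\tag{14}$$

shows that (13) has a unique global solution for every $m$.

**Theorem 4.** *Let Assumptions 1–3 hold. Suppose that the empirical laws of the initial neurons converge to $\rho_0$ in the Wasserstein distance $W_2$, and that $\sup_m\mathcal R(f_0^m)<\infty$. Then for every $T>0$, as $m\to\infty$:*

*(a) $\mathcal R(f^m_T)\to\mathcal R^*$.*

*(b) $\sup_{t\le T}\frac1m\sum_j|\theta_j(t)-\theta_j(0)|^2\to0$.*

*(c) There are sets $J_m$ of $o(m)$ neurons with the following property. Resetting every neuron outside $J_m$ to its initial value changes $f^m_t$ by $o(1)$ in $L^2$, uniformly for $t\le T$.*

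By the strong law of large numbers, the hypotheses on the initialization hold almost surely for independent standard Gaussian neurons.

*Proof.* **The limiting residual.** By (14), the functions $r^m$ are bounded in $L^\infty(0,T;H)$. Every subsequence has a further subsequence along which $r^m\rightharpoonup r$ in the weak-* sense. It suffices to work along such a subsequence.

Let $X^m$ and $X$ be the flows of (3) for $r^m$ and $r$. Suppose that $X_t(\theta)$ exists on $[0,t_1]$. Weak convergence and equicontinuity give

$$\sup_{t\le t_1}\Big|\int_0^t\nabla V_{r^m(s)-r(s)}(X_s(\theta))\,ds\Big|\to0 .$$

Gronwall's inequality then shows that

$$X_t^m(\theta^m)\to X_t(\theta)\ \text{ uniformly on }[0,t_1],\quad\text{whenever }\theta^m\to\theta .\tag{15}$$

Realize the initial empirical laws by random variables $\theta^m$ that converge almost surely to $\theta\sim\rho_0$. By (15), Fatou's lemma, the estimate in (12) and (14),

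$$\int M\,d\rho_0\le\liminf_m\frac1m\sum_j\sup_{t\le T}|\theta_j(t)|^2\le2\int|\theta|^2d\rho_0+2T\sup_m\mathcal R(f^m_0)<\infty .$$

Theorem 2 now shows that $r(t)$ is orthogonal to $\mathcal F$ for almost every $t$. In particular, $X_t$ is the identity.

**Proof of (a).** Fix $g\in\mathcal F$. Monotonicity of the risk in time and convexity of the loss give

$$T\big(\mathcal R(f^m_T)-\mathcal R(g)\big)\le\int_0^T\langle r^m,g\rangle\,dt-\int_0^T\langle r^m,f^m_t\rangle\,dt .$$

The first integral tends to zero. Since $\varphi$ is linear in $a$, we have $\langle r^m,f^m_t\rangle=\frac1m\sum_ja_j^T\dot a_j$. Therefore

$$-\int_0^T\langle r^m,f^m_t\rangle\,dt=\frac1{2m}\sum_j|a_j(0)|^2-\frac1{2m}\sum_j|a_j(T)|^2 .$$

The first term on the right converges to $\frac12\int|a|^2d\rho_0$. By (15) and Fatou's lemma, the subtracted term has lower limit at least this large. Hence $\limsup_m\mathcal R(f_T^m)\le\mathcal R(g)$. Taking the infimum over $g$ proves (a).

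**Proof of (b).** Part (a) holds for every positive time. So there are times $t_m\to0$ with $\mathcal R(f^m_{t_m})\to\mathcal R^*$. Apply the Cauchy–Schwarz inequality and (14) separately before and after $t_m$. The quantity in (b) is then at most

$$2t_m\mathcal R(f_0^m)+2T\big(\mathcal R(f^m_{t_m})-\mathcal R^*\big),$$

which tends to zero.

**Proof of (c).** By (15), $X_t^m$ converges to the identity uniformly on bounded sets and for $t\le T$. Choose $K_m\to\infty$ so slowly that

$$\sup_{|\theta|\le K_m,\ t\le T}\|\varphi(\cdot;X_t^m(\theta))-\varphi(\cdot;\theta)\|\to0 .$$

Take $J_m=\{j:|\theta_j(0)|>K_m\}$. The bound on the initial second moments gives $|J_m|=o(m)$. ∎

**Remark 1.** For the smoothed ReLU (1) and the square loss, Proposition 1 and Theorem 4 give $f_t^m\to\mathbb E[y\mid x]$ in $L^2$ for every $t>0$. In particular, the training error tends to zero on every finite data set with distinct inputs, whatever the labels.

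**Remark 2.** The training time vanishes slowly. For Gaussian initialization, almost surely $\max_j|\theta_j(0)|\le2\sqrt{\log m}$ for large $m$. Since $|\dot\theta_j|\le C(1+|\theta_j|)^2$, no quantity $1+|\theta_j|$ can double before time $c/\sqrt{\log m}$. By (14), the risk changes by $o(1)$ up to that time.

## 6 Discussions

For the gates in Assumption 1, overparametrization leads to the global minimum for every target. The reason differs from the one proposed in [5]. Increasing the width does not give a better approximation of the continuous gradient flow. It supplies rare large neurons, and these do all the fitting. Their mass disappears in the limit, but their output does not. The limiting law of the weights therefore does not determine the limiting predictor.

This suggests a further design principle for continuous models. The growth of the features must be compatible with the metric of the gradient flow. The dissipation identity controls second moments, while a gated unit has degree three.

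Three questions remain open.

1. **Rates.** The proof uses compactness and gives no bound on the required width. Remark 2 shows that a fixed decrease of the risk in a short time $t$ requires $\log m$ of order at least $t^{-2}$.
2. **Unmodified gates.** ReLU is not analytic, and ordinary SiLU and GELU approach ReLU at large weights. Our argument needs analyticity uniformly across scales, so it does not apply to them.
3. **Generalization.** Theorem 4 concerns the risk that is being minimized. When that risk is empirical, the theorem gives no bound on the test error.
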